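# Learning to Screen Bundles: One Season Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sees candidates one at a time and decides on the spot whom to keep for an interview. It later hires at most $k$ of them, and each hire takes up at most $\ell$ scarce resources. Cohen, Hassidim, Kaplan, Mansour and Moran studied the case $\ell=1$ and asked how much last season's data helps to shorten the list.

We answer this question for every $\ell$, which covers matching with edge arrivals, hypergraph matching, and auctions of bounded bundles. Suppose the candidates are independent, with unknown and possibly different distributions, and arrive in adversarial order. From a single training season, one can learn to retain $O_{\ell,\epsilon}(k)$ candidates that preserve a $1-\epsilon$ fraction of the expected optimum. The whole season is needed. With any fixed smaller fraction of it and a small enough constant $\epsilon$, every algorithm retains $k^{1+\Omega(1/\log\log k)}$ candidates, even for i.i.d. unweighted bundles of size at most three.

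The main tool is a compression theorem. Given a small random sample of an instance, a screening rule that nearly preserves any given solution can be described with far less than one bit per resource.

## 1 Introduction

Many allocations are made in two stages: a quick decision about each applicant, followed by a careful optimization over those who remain. Recruitment, admissions and the filtering of bids before an auction all work this way.

Consider a firm whose hires each need several things at once, such as a position, a mentor and a laboratory. It wants a short interview list from which a nearly best team can be formed. All it knows about the labor market is last season's applications.

Cohen et al. [11] introduced this problem for hires that need one position in one of $d\ll k$ departments. They learn a threshold for each department and prove uniform convergence of values with error about $\sqrt{kd\log k}$. Two things fail for general allocations. With bundles, a candidate who is useless in one season can be essential in the next, so good candidates are no longer those who pass a value threshold. Also, there may be $k$ or more resources, and then uniform convergence says nothing even for one parameter per resource.

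We show that one season nevertheless suffices to learn a list of length $O(k)$ that loses only an $\epsilon$ fraction of the integral optimum. The constant depends only on $\epsilon$ and the bundle size. We also show that less than one season does not suffice. Thus training changes the growth of the list in $k$, and it does so exactly at one season.

**Related work.** Single-sample prophet inequalities [5, 24, 1] require the accepted set itself to be feasible. They therefore lose a constant factor, unless capacities are large [18]. Shortlists for cardinality constraints were studied in [13, 2].

In *stochastic matching* [9], each edge of a known graph exists with probability $p$, and one seeks a sparse subgraph that preserves the optimum. A $1-\epsilon$ ratio is known for graphs [8, 4], recently with optimal dependence on $p$ [7, 27]. For hypergraphs, the published ratios known to us are $O(1/\ell)$ [9, 22, 12]. These constructions are given the distribution and select a fixed set of edges. Our learner may never have seen any of the items that it needs to retain.

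The closest work is by Farhadi, Hajiaghayi and Mahdavi [14]. For a graph whose edges arrive in random order, they preserve a $1-\epsilon$ fraction of the optimum with no training set. For bounded weights and large matching number $k$, they keep $O(k)$ edges. Theorem 1 shows that this is impossible for bundles of size three. Our upper bound shares their outer loop, which maintains smoothed prices and looks for underpriced edges. Their proof uses short augmentations and local algorithms, which cannot reach $1-\epsilon$ in hypergraphs. We use a step from the hypergraph container method [6, 25], the nibble [23], and the principle that compression implies generalization [21]. The use of Talagrand's inequality follows [11].

## 2 Model and Results

Let $V$ be a finite set of *resources* with positive integer capacities. An *option* $e$ has a *bundle* $B(e)\subseteq V$ of size at most $\ell$ and a value $w(e)\ge0$. An *item* is a finite, possibly empty, set of options.

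A *solution* for items $C=(c_1,\dots,c_n)$ picks at most one option from each item, subject to the capacities. Its maximum value is $\mathsf{OPT}(C)$. We are given a number $k\ge1$ such that every solution has at most $k$ options. The model of [11] is the case $\ell=1$.

**Formulation as set packing.** Split each resource into unit-capacity copies (at most $k$ are needed). Replace each option by all its versions that use one copy of each of its resources. Then add a private resource $i$ to every option of the $i$th item. Solutions now correspond to *packings*, that is, sets of options with disjoint bundles. All bundles are nonempty and have size at most $r=\ell+1$.

We write $V(M)$ for the set of resources used by a packing $M$. For a nonnegative vector $x$ on options, its *mass* is $\sum_e x_e$. The *load* of a resource, or of a pair of resources, is the mass of the options containing it.

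**Problem definition.** The items $c_i\sim D_i$ are independent, the distributions $D_i$ are unknown, and $\mathbb E\,\mathsf{OPT}(C)<\infty$. The algorithm first receives an independent copy $C_{\rm train}$ of $C$. The pairs $(i,c_i)$ then arrive in an order chosen by an adversary who sees all items and all random choices. Each item is retained or rejected irrevocably. If $S$ is the retained set, the algorithm is *$\alpha$-competitive* when $\mathbb E\,\mathsf{OPT}(S)\ge\alpha\,\mathbb E\,\mathsf{OPT}(C)$.

Throughout, $\mathrm{poly}(x)$ denotes a quantity bounded by $(2x)^{c}$, where $c$ depends only on the bundle size.

### 2.1 Results

#### 2.1.1 Screening with less than one season

Our first result holds even for i.i.d. items that arrive in the order in which they are drawn.

**Theorem 1.** *For every $\beta\in[0,1)$ there is $\epsilon>0$ such that the following holds for infinitely many $k$ and suitable $n$. Consider i.i.d. items that each have one option, of value $1$, using at most three unit-capacity resources. Suppose an algorithm receives $\beta n$ training items and is $(1-\epsilon)$-competitive for every such distribution. Then for some such distribution it retains $k^{1+\Omega(1/\log\log k)}$ items in expectation.*

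#### 2.1.2 Screening with one season

The following is our main result.

**Theorem 2.** *For every $\ell$ and $\epsilon\in(0,1)$ there is a $(1-\epsilon)$-competitive algorithm that uses one training season and retains at most $Kk$ items in expectation, where $K=(2/\epsilon)^{O_\ell(1/\epsilon)}$.*

For fixed $\ell$ and $\epsilon$, learning and screening take expected time polynomial in $k$ and the input size. They also make $O(\log k)$ calls to an offline solver on parts of the training set. For graph matching these calls are polynomial as well. In general the offline problem is NP-hard.

For bounded values, the constant is polynomial and any training solution can serve as the benchmark. A *policy* $\varphi$ is a function that maps a pair $(i,c)$ to "retain" or "reject". We write $\varphi(C)$ for the items it retains.

**Theorem 3.** *Suppose all values lie in $[0,1]$. Given $C_{\rm train}$ and any solution $M$ for it, one can compute in expected polynomial time a policy $\varphi$ with*
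$$\mathbb E|\varphi(C)|\le \mathrm{poly}(1/\epsilon)\,k,\qquad \mathbb E\,\mathsf{OPT}(\varphi(C))\ge \mathbb E\,w(M)-\epsilon k .$$

A polynomial whose degree grows with $\ell$ is unavoidable.

**Theorem 4.** *Let $\ell\ge2$ and $1/k\le\epsilon\le 1/(3\ell)$. There is an instance with unit values on which every algorithm with expected loss at most $\epsilon k$ retains at least $\epsilon k/(3\ell\epsilon)^\ell$ items in expectation, even if it knows the distributions.*

Taking $\epsilon=1/k$ shows that exact screening needs $\Omega_\ell(k^\ell)$ items. This is why we allow an $\epsilon$ loss.

## 3 The Greedy Probe

Our basic step learns thresholds from a small random sample of a fixed sequence of items. The thresholds apply to the index of an item.

Let all bundles be nonempty subsets of size at most $r$ of a ground set $\Omega$. Fix an *active set* $D\subseteq\Omega$ and an integer $\Delta\ge2$. Give every single element the quota $\Delta^2$, and every pair of elements the quota $\Delta$.

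A *probe* samples each index independently with probability $1/\Delta$. It scans the items by increasing index, starting from $G=H=\emptyset$:

* An element or pair is *full* if the number of members of $G$ containing it equals its quota.
* If the current item has an option whose bundle lies in $D$ and contains no full element or pair, the probe *picks* the first such option.
* The pick is added to $G$ if its index is sampled, and to $H$ otherwise.

For an element or pair $Q$, let $t_Q$ be the index whose pick makes $Q$ full, or $\infty$ if there is none. The *thresholds-policy* of the probe retains $(i,c)$ if $c$ has an option $e$ with $B(e)\subseteq D$ and $i\le t_Q$ for all elements and pairs $Q$ in $B(e)$.

This policy depends only on $D$ and the sampled items. Among the scanned items, it retains exactly those with a pick.

Write $G[U]$ and $H[U]$ for the picks whose bundles lie in $U$. The first lemma says that a large $G[U]$ yields a large, well-spread fractional packing among the unsampled items.

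**Lemma 5.** *We have $\mathbb E|H|\le\Delta^3|\Omega|$. Moreover, fix $U\subseteq\Omega$ before sampling. With probability at least $1-2r^2/\sqrt\Delta$ there is a vector $d\ge0$ on $H[U]$ with loads at most $1$, pair loads at most $1/\Delta$, and mass at least*
$$\frac{|G[U]|}{4\Delta^2}-\frac{|\Omega|}{\sqrt\Delta}.$$

*Proof.* Reveal the sampling coin of each index after deciding its pick. Since $|G|\le\Delta^2|\Omega|$, the expected number of picks is $\Delta\,\mathbb E|G|\le\Delta^3|\Omega|$.

The variable $Y=(1-1/\Delta)|G[U]|-|H[U]|/\Delta$ is a sum of martingale differences, and $\mathbb EY^2\le\mathbb E|G|$. Hence $\mathbb E|Y|\le\Delta|\Omega|$.

Call a pick *crowded* if some element or pair in it, of quota $q$, lies in at least $2\Delta q$ later picks. At most $q$ of those later picks are sampled. By Chebyshev's inequality,
$$\Pr[\mathrm{Bin}(2\Delta q,1/\Delta)\le q]\le 2/q\le2/\Delta .$$
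So, given the history up to a pick, that pick is crowded with probability at most $2r^2/\Delta$. The number $Y'$ of crowded picks therefore satisfies $\mathbb EY'\le2r^2\Delta^2|\Omega|$.

Let $d$ equal $1/(2\Delta^3)$ on the uncrowded members of $H[U]$. An element or pair of quota $q$ lies in at most $2\Delta q$ of them, which gives the load bounds. The mass of $d$ is at least
$$\frac{|G[U]|}{4\Delta^2}-\frac{\Delta|Y|+Y'}{2\Delta^3}.$$
The last term has expectation at most $2r^2|\Omega|/\Delta$. Markov's inequality completes the proof. ∎

The second lemma treats the opposite case, in which $G$ touches $U$ often but rarely lies inside it. A very short message then identifies many elements outside $U$. For $a\in(0,1)$ define
$$a_{r-1}=a/r,\qquad a_{s-1}=a\,a_s^2/(64r)\quad(1\le s<r),$$
so that $1/a_0=\mathrm{poly}(1/a)$.

**Lemma 6.** *Let $\Delta$ be at least a sufficiently large $\mathrm{poly}(1/a)$. Suppose that after the probe $U$ contains at least $a|\Omega|$ full elements, and $|G[U]|<a_0\Delta^2|\Omega|$. Then there is $X\subseteq D$ with*
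$$|X|\ge a_0|\Omega|/4,\qquad |X\cap U|\le a|X|,$$
*that can be computed from $G$, $D$ and a message of $O_r(1+\Delta^{-1/(8r)}|\Omega|)$ bits.*

*Proof.* Let $m_s=\Delta^{-2}|\{e\in G:|B(e)\setminus U|\le s\}|$. The hypotheses give $m_{r-1}\ge a_{r-1}|\Omega|$ and $m_0<a_0|\Omega|$. Choose $s\ge1$ with $m_s\ge a_s|\Omega|$ and $m_{s-1}<a_{s-1}|\Omega|$. Define
$$f(v)=\Delta^{-2}\,\bigl|\{e\in G: v\in B(e),\ |B(e)\setminus(U\cup\{v\})|\le s-1\}\bigr| .$$
Then $0\le f\le1$, the function $f$ vanishes outside $D$, and
$$\sum_{v}f(v)\ge m_s\ge a_s|\Omega|,\qquad \sum_{v\in U}f(v)\le r\,m_{s-1}\le r\,a_{s-1}|\Omega|. \tag{1}$$

Let $W$ contain each element independently with probability $\sigma=\Delta^{-1/(4r)}$. Define $\hat f(v)$ like $f(v)$, but count $e$ only if $B(e)\setminus\{v\}\subseteq W$, and then with weight $\sigma^{1-|B(e)|}$. This estimate is unbiased, and it is determined by $G$, $s$, $W$ and $W\cap U$.

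Two terms of $\hat f(v)$ are independent unless their bundles share an element other than $v$. The quotas therefore give
$$\mathrm{Var}\,\hat f(v)\le\Delta^{-4}\cdot\Delta^2\cdot r\Delta\cdot\sigma^{-2r}=r/\sqrt\Delta .$$
With probability at least $1/3$, both $|W|\le3\sigma|\Omega|$ and $\sum_v(\hat f(v)-f(v))^2\le3r|\Omega|/\sqrt\Delta$. Fix such a $W$. The message is $(s,W,W\cap U)$, which takes $O_r(1+\sigma\log(1/\sigma)|\Omega|)$ bits.

Set $X=\{v\in D:\hat f(v)\ge a_s/4\}$. For large $\Delta$, at most $a\,a_s|\Omega|/8$ elements have $|\hat f-f|>a_s/8$. By (1), at least $a_s|\Omega|/2$ elements have $f\ge a_s/2$, so $|X|\ge a_s|\Omega|/4$. Again by (1), at most $a\,a_s|\Omega|/8$ elements of $U$ have $f\ge a_s/8$. Hence $|X\cap U|\le a\,a_s|\Omega|/4\le a|X|$. ∎

## 4 Thresholds-policies with Short Descriptions

In this section there are $N$ unit-capacity resources, bundles are nonempty and have size at most $r$, and values lie in $[0,1]$. We first show that a small family of policies contains a good policy for every instance. We then prove uniform convergence for that family.

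**Theorem 7 (Compression).** *For every $r$ and $\epsilon\in(0,1)$ there is $K=\mathrm{poly}(1/\epsilon)$ such that for all $N\ge K$ the following objects exist.*

* *A random seed $\omega$, independent of the items, that determines a set $J\subseteq[n]$ with $\Pr[i\in J]\le\epsilon$ for all $i$.*
* *A decoder that maps $\omega$, the items $(c_i)_{i\in J}$ and a string $z$ of $\lfloor\epsilon N\rfloor$ bits to a policy $\varphi_z$ that rejects all indices in $J$.*

*For every sequence $C$ and every packing $M$ in it, one can choose $z=z(\omega,C,M)$ and a packing $P$ in $\varphi_z(C)$ so that*
$$\mathbb E_\omega|\varphi_z(C)|\le KN,\qquad V(P)\subseteq V(M),\qquad \mathbb E_\omega\, w(P)\ge w(M)-\epsilon N .$$

The proof splits $M$ into three parts. The first is retained outright. The second is replaced by a well-spread fractional packing on the same resources. The third consists of options that contain a popular pair of resources; we contract these pairs and use induction on $r$.

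The fractional packing is rounded by the following standard consequence of the nibble, proved in Appendix A.

**Lemma 8.** *There is $\tau=1/\mathrm{poly}(1/\epsilon)$ such that if $x\ge0$ has loads at most $1$ and pair loads at most $\tau$, then its support contains a packing of value at least $(1-\epsilon)\,w\cdot x$.*

### 4.1 Proof of the compression theorem

We may assume that $1/\epsilon\ge2$ is an integer. It suffices to prove the theorem with $O_r(\epsilon)$ in place of $\epsilon$.

**Priced options.** Let $\Omega=V\times\{0,\epsilon,2\epsilon,\dots,1\}$, so $N\le|\Omega|\le2N/\epsilon$. A *priced version* of an option $e$ has a bundle $\{(v,\lambda_v):v\in B(e)\}\subseteq\Omega$ with $\sum_v\lambda_v\le w(e)-\epsilon$. All probes run on $\Omega$, with each option replaced by all its priced versions.

Put $a=\epsilon^2/8$, so that $a|\Omega|\le\epsilon N/4$, and let
$$T=\Bigl\lceil\Bigl(\frac4\epsilon+1\Bigr)\Bigl(\frac{256}{\epsilon^3a_0^2}+1\Bigr)\Bigl(\frac4{a_0}+1\Bigr)\Bigr\rceil .$$
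The number $T$ does not depend on $\Delta$. We choose $\Delta=\mathrm{poly}(1/\epsilon)$ sufficiently large after $T$.

The seed contains independent sets $J_1,\dots,J_T$, each including every index independently with probability $1/\Delta$. Their union $J^*$ includes each index with probability at most $T/\Delta\le\epsilon$.

**Prices.** The encoder, who knows $C$ and $M$, maintains a set $A\subseteq M$, an active set $D$, and a vector $x\ge0$ on options with bundles in $V(A)$. Initially $A=M$, $D=\Omega$ and $x=0$. Writing $x(v)$ for the load of $v$, define
$$\Phi(x)=w\cdot x-\frac1{2\epsilon}\sum_v(x(v)-1)_+^2,\qquad y_v=\frac{(x(v)-1)_+}{\epsilon},\qquad g_e=w(e)-\sum_{v\in B(e)}y_v .$$
Thus $g=\nabla\Phi(x)$. Since $w\cdot x\le\sum_vx(v)$, we always have $\Phi\le2N$.

Call $e\in A$ *underpriced* if $g_e>(r+1)\epsilon$. Round each $y_v$ up to a multiple $\lambda_v$ of $\epsilon$, and let
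$$U=\{(v,\lambda_v):v\in V(A),\ \lambda_v\le1\}.$$
Every underpriced option has a priced version inside $U$. Conversely, every option with a priced version inside $U$ has $g_e\ge\epsilon$ and $B(e)\subseteq V(A)$. Since $U$ has at most one copy of each resource, forgetting the prices preserves loads and pair loads inside $U$.

**Round $t$.** If at most $\epsilon N$ options are underpriced, stop. Otherwise run a probe with active set $D$ and sample $J_t$, skipping the indices in $J_1\cup\dots\cup J_{t-1}$.

Let $\Gamma$ be the set of pairs in $V$ that have had a full priced copy in some probe so far. Call $e\in A$ *settled* if its item was skipped, or its item had a pick, or $B(e)$ contains a pair of $\Gamma$. Apply the first case that holds.

1. *At least $\epsilon N/4$ options are settled.* Remove them from $A$, and reset $x=0$ and $D=\Omega$.
2. *$|G[U]|\ge a_0\Delta^2|\Omega|$.* Take $d$ from Lemma 5, and stop with failure if it does not exist. Add $\gamma d$ to $x$, where $\gamma=\epsilon^2a_0/8$. Then multiply $x$ by the factor in $[0,1]$ that maximizes $\Phi$, and reset $D=\Omega$.
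3. *Otherwise,* remove from $D$ the set $X$ of Lemma 6.

We check that Lemma 6 applies in case 3. The set $U$ has not changed since $D$ was last reset, and the sets $X$ removed since then are disjoint. Hence $|U\setminus D|\le a|\Omega|\le\epsilon N/4$. So at least $\epsilon N/2$ underpriced options are unsettled and have a priced version inside $U\cap D$. The item of each such option was scanned without a pick, and its priced version contains no full pair. That version must therefore contain a full element. These elements are distinct, so $U$ has at least $\epsilon N/2\ge a|\Omega|$ full elements.

**The number of rounds.** Case 1 occurs at most $4/\epsilon$ times. Case 3 occurs at most $4/a_0$ times in a row. In case 2 the mass of $d$ is at least $a_0N/8$ for large $\Delta$, and its loads are at most $1$. Therefore
$$\Phi(x+\gamma d)-\Phi(x)\ge\gamma\epsilon\frac{a_0N}{8}-\frac{\gamma^2N}{2\epsilon}=\frac{\epsilon^3a_0^2N}{128}.$$
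So case 2 succeeds at most $256/(\epsilon^3a_0^2)$ times between resets of $x$. In total there are at most $T$ rounds.

In round $t$, the sets $U$ and $D$ are determined before $J_t$ is revealed. By Lemma 5, the probability of failure is at most $2r^2T/\sqrt\Delta\le\epsilon$.

**The policy.** The decoder needs to know only whether to stop, reset $D$ or shrink $D$, together with the messages of Lemma 6. This takes $T\cdot O_r(1+\Delta^{-1/(8r)}|\Omega|)\le\epsilon N$ bits, when $\Delta$ and then $K$ are large enough.

Let $\varphi^*$ retain an item with index outside $J^*$ if the thresholds-policy of some probe retains it. By Lemma 5, $\mathbb E|\varphi^*(C)|\le T\Delta^3|\Omega|$.

**Replacing $A$.** Suppose the process stops without failure. The rescaling in case 2 ensures that $g\cdot x\ge0$. Also, $x(v)\ge1$ whenever $y_v>0$. Hence
$$\sum_vy_v\le\sum_vy_v\,x(v)\le w\cdot x\le\sum_vx(v)\le N+\epsilon\sum_vy_v ,$$
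and so $\sum_vy_v\le2N$. The stopping condition gives
$$w(A)\le\sum_vy_v+\sum_{e\in A}g_e\le w\cdot x+(r+2)\epsilon N .$$

The total overload of $x$ is $\epsilon\sum_vy_v\le2\epsilon N$. Removing at most this much mass makes all loads at most $1$.

We also remove the mass on indices in $J^*$. The vector $x$ is dominated by the sum of the vectors $d$ of the individual rounds. The vector of round $t$ has mass at most $N$, avoids $J_1,\dots,J_t$, and is independent of the later sets. So the expected mass removed is at most $T^2N/\Delta\le\epsilon N$.

All pair loads are at most $T/\Delta\le\tau$. Lemma 8 now gives a packing $P_A$ in $\varphi^*(C)$ with $V(P_A)\subseteq V(A)$. Taking $P_A=\emptyset$ on failure, we obtain
$$\mathbb E\,w(P_A)\ge\mathbb E\,w(A)-O_r(\epsilon N).$$

**The settled options.** Discard the options of $M\setminus A$ with index in $J^*$, at an expected cost of at most $\epsilon N$. Let $M_\Gamma$ be the remaining options of $M\setminus A$ that contain a pair of $\Gamma$, and let $M_0$ be the others. The items of $M_0$ had picks, so $\varphi^*$ retains them. If $r=1$ then $M_\Gamma=\emptyset$, and $P=P_A\cup M_0$ proves the theorem.

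Let $r\ge2$. Each probe has at most $r^2\Delta|\Omega|$ full pairs. So the disjoint union $V'=V\sqcup\Gamma$ can be padded to a fixed size $\kappa N$, where $\kappa=\mathrm{poly}(1/\epsilon)$.

Define a new instance on $V'$. Items with index in $J^*$ become empty. In every other item, each option $e$ is replaced by one option for each $Q\in\Gamma$ with $Q\subseteq B(e)$. The new option has value $w(e)$ and bundle $\{Q\}\cup(B(e)\setminus Q)$, of size at most $r-1$. Contracting one pair in each member of $M_\Gamma$ gives a packing $M'$.

The decoder knows $\Gamma$, so it can transform any item in this way. Apply the induction hypothesis to $M'$, with accuracy $\epsilon/\kappa$ and a fresh seed. With at most $\epsilon N$ further bits, this gives a set $J'$, a policy $\varphi'$ that retains $\mathrm{poly}(1/\epsilon)N$ items in expectation, and a packing $P'$ inside $V(M')$. The expected value of $P'$ is at least $w(M_\Gamma)-\epsilon N$.

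The elements of $V(M')$ stand for pairwise disjoint subsets of $V(M_\Gamma)$. Undoing the contraction therefore turns $P'$ into a packing inside $V(M_\Gamma)$.

The final policy retains what $\varphi^*$ or $\varphi'$ retains, except at indices in $J=J^*\cup J'$. The packings $P_A$, $M_0$ and $P'$ use disjoint parts of $V(M)$. The first two are independent of $J'$, so deleting their options with index in $J'$ costs at most $\epsilon N$ in expectation. What remains is the required packing $P$. ∎

For fixed $r$ and $\epsilon$, the encoder runs in expected polynomial time. It finds the set $W$ of Lemma 6 by repeated sampling, and it never needs to compute $P$.

### 4.2 Uniform convergence

We use Talagrand's inequality in the following form [28, Chapter 4]. Suppose that $f(x)-f(x')\le\sum_ih_i(x)\mathbf 1[x_i\ne x_i']$ and $\sum_ih_i(x)^2\le N$ for all $x,x'$. Then, for independent coordinates,
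$$\mathbb E\,e^{t(f-\mathbb Ef)}\le e^{t^2N/2}\quad\text{for all real } t. \tag{2}$$

**Proposition 9.** *Suppose that any two options of the same item intersect. For every $N\ge1$, from $C_{\rm train}$ and any packing $M$ in it, one can learn a policy $\varphi$ with*
$$\mathbb E|\varphi(C)|\le\mathrm{poly}(1/\epsilon)\,N,\qquad\mathbb E\,\mathsf{OPT}(\varphi(C))\ge\mathbb E\,w(M)-\epsilon N .$$

*Proof.* Let $\eta=\epsilon^2/9$, and let $K$ be the constant of Theorem 7 for accuracy $\eta$. The case $N<K$ is elementary and appears in Appendix A. For $N\ge K$, encode $(C_{\rm train},M)$ and output $\varphi_z$.

Condition on $\omega$ and on the training items with index in $J$. There are now at most $2^{\eta N}$ possible policies. They all reject the indices in $J$, and the other training items still have their original independent distributions. For each of these policies $\psi$, let $\nu_\psi=\mathbb E\,\mathsf{OPT}(\psi(C))$ and $\rho_\psi=\mathbb E|\psi(C)|$.

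The function $\mathsf{OPT}(\psi(\cdot))$ satisfies the hypothesis of (2), with $h_i$ indicating that item $i$ is used in a fixed optimal packing. The maximal inequality for subgaussian variables gives
$$\mathbb E\max_\psi\bigl(\mathsf{OPT}(\psi(C_{\rm train}))-\nu_\psi\bigr)\le\sqrt{2N\cdot\eta N}\le2\sqrt\eta\,N .$$
Hence $\mathbb E\,\nu_{\varphi_z}\ge\mathbb E\,w(M)-\eta N-2\sqrt\eta N\ge\mathbb E\,w(M)-\epsilon N$.

The count $|\psi(C_{\rm train})|$ is a sum of independent indicators, so $\mathbb E\exp(\rho_\psi/2-|\psi(C_{\rm train})|)\le1$. By Jensen's inequality,
$$\mathbb E\max_\psi\bigl(\rho_\psi/2-|\psi(C_{\rm train})|\bigr)\le\eta N .$$
Hence $\mathbb E\rho_{\varphi_z}\le2KN+2\eta N$. ∎

## 5 Algorithms Based on Compressed Policies

We return to the set packing formulation of Section 2. We remove the dependence on the number of resources, and then on the range of the values.

**Many resources.** Let the values lie in $[0,1]$. As in vertex sparsification for matchings [3], hash every resource independently and uniformly into $[N]$, and replace each bundle by its image. Options of the same item still intersect, and a packing of hashed options is a packing of the original ones. Each option of a training solution $M$ collides with another one with probability at most $r^2|M|/N$.

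Drop the colliding options and apply Proposition 9 with accuracy $\xi$, conditionally on the hash function. Let $\varphi_N$ be the resulting policy, and let $Y_N$ be the optimum of the hashed items in $\varphi_N(C)$. Then $Y_N\le\min\{N,\mathsf{OPT}(\varphi_N(C))\}$, and
$$\mathbb E|\varphi_N(C)|\le K_\xi N,\qquad \mathbb EY_N\ge\mathbb E\Bigl[w(M)\Bigl(1-\frac{r^2|M|}N\Bigr)\Bigr]-\xi N, \tag{3}$$
where $K_\xi=\mathrm{poly}(1/\xi)$.

Taking $N=\lceil2r^2k/\epsilon\rceil$ and $\xi=\epsilon k/(2N)$ proves Theorem 3.

**An unknown scale.** For a multiplicative guarantee, $N$ must be chosen from the data.

**Lemma 10.** *Suppose all values lie in $[1/R,1]$. Let $\mu=\mathbb E\,\mathsf{OPT}(C)$, $Z=\mathsf{OPT}(C_{\rm train})$ and $\eta\in(0,1)$. There is an algorithm that always retains at most $\mathrm{poly}(R/\eta)(1+Z)$ items and has expected value at least $\mu-\eta(1+\mu)$.*

*Proof.* Let $M$ be an optimal training solution, so $|M|\le RZ$. Deleting an item lowers $Z$ by at most the value of its option in $M$. The Efron–Stein inequality [10] thus gives $\mathrm{Var}\,Z\le\mu$. It follows that $\mathbb E[Z|M|]\le R\mu(1+\mu)$.

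Put $b=r^2R/\eta$ and $\xi=\eta/b$. Run $\varphi_N$ in parallel for all powers of two $N\le(10b/\xi)(1+Z)$. Switch $\varphi_N$ off once it has accepted $\lceil K_\xi N/\xi\rceil$ items. This gives the bound on the number of retained items.

Let $N^*$ be the least power of two that is at least $b(1+\mu)$. By (3), $\mathbb EY_{N^*}\ge\mu-\eta\mu-\xi N^*$.

If $\mu\le4/\xi$, then $\varphi_{N^*}$ is always run. Otherwise it is run whenever $Z\ge\mu/2$, which fails with probability at most $4/\mu\le\xi$. By Markov's inequality, $|\varphi_{N^*}(C)|$ exceeds its limit with probability at most $\xi$. Neither event depends on the arrival order.

Since $Y_{N^*}\le N^*$, the total loss is at most $\eta\mu+3\xi N^*\le7\eta(1+\mu)$. Rescaling $\eta$ completes the proof. ∎

**Arbitrary values.** We use the weight classes of Gupta and Peng [20].

*Proof of Theorem 2.* Assume that $1/\epsilon\ge8$ is an integer. Put $q=r/\epsilon$ and $R=q^{1/\epsilon}$. Discard the options of value zero, and those for which $\lfloor\log_qw(e)\rfloor$ lies in a uniformly random residue class modulo $1/\epsilon$. This loses at most an $\epsilon$ fraction of the expected optimum. From now on fix the residue class, and let $\mathsf{OPT}$ refer to the remaining options.

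The remaining values fall into *windows* $I\subseteq[u_I/R,u_I)$. Consecutive tops $u_I$ differ by a factor $R$, and values in different windows differ by a factor of at least $q$. Let $\mathsf{OPT}_I$ denote the optimum using only options in $I$.

Packings $P_I$, one in each window, can be merged by dropping every option that meets an option of a higher window. An option $e$ meets at most $r$ options in each lower window. Their total value is at most $r\,w(e)/(q-1)\le2\epsilon\,w(e)$. So the merged packing has value at least
$$(1-2\epsilon)\sum_Iw(P_I). \tag{4}$$
In particular, $\mathsf{OPT}\le\sum_I\mathsf{OPT}_I\le2\,\mathsf{OPT}$.

*The algorithm.* Let $Z=\mathsf{OPT}(C_{\rm train})$. Call a window *high* if it lies above every training option, *low* if $u_I\le\epsilon Z/k$, and *middle* otherwise. Retain every item with an option in a high window. In each middle window $I$, run Lemma 10 with values divided by $u_I$ and with $\eta=\epsilon^2/R$.

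*The number of items.* Condition on the unordered pair formed by the training item and the real item at each index. Sort all $2n$ items by their largest value. If at least $j$ real items reach a high window, then the first $j$ items in this order are all real, which has probability at most $2^{-j}$. So the high windows contribute at most one item in expectation.

A middle window has $\epsilon Z/k<u_I\le RZ$, so there are at most $2+\log_2(k/\epsilon)$ of them. By (4), they retain at most
$$\mathrm{poly}(R/\eta)\sum_{I\text{ middle}}\Bigl(1+\frac{\mathsf{OPT}_I(C_{\rm train})}{u_I}\Bigr)\le\mathrm{poly}(R/\eta)\cdot\frac{5k}\epsilon$$
items. This is $(2/\epsilon)^{O_\ell(1/\epsilon)}k$.

*The value.* For a middle window $I$, let $P_I$ be the best retained packing in $I$. For a high or low window, let $P_I$ attain $\mathsf{OPT}_I(C)$. Write $\mu_I=\mathbb E\,\mathsf{OPT}_I(C)$ and $\mu=\mathbb E\,\mathsf{OPT}(C)$.

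If $I$ is high with probability more than $1-\epsilon$, then $\mathbb E\,w(P_I)\ge(1-\epsilon)\mu_I$, because $C$ is independent of $C_{\rm train}$.

For every other window, some training option has value at least $u_I/R$ with probability at least $\epsilon$. Hence $u_I\le R\mu/\epsilon$, and these tops sum to at most $2R\mu/\epsilon$. Moreover, $P_I$ is always at least as good as what Lemma 10 would obtain in $I$. So $\mathbb E\,w(P_I)\ge(1-\eta)\mu_I-\eta u_I$.

Summing over all windows gives $\mathbb E\sum_Iw(P_I)\ge(1-3\epsilon)\mu$. Merge the packings by (4), and then drop the options in low windows. There are at most $k$ of these, of total value at most $\epsilon Z$. The result uses only retained items and has expected value at least $(1-6\epsilon)\mu$. Rescaling $\epsilon$ completes the proof. ∎

## 6 Lower Bounds

### 6.1 Necessity of a full season

We prove Theorem 1. The instance contains many induced matchings, as in the communication lower bound of Goel, Kapralov and Khanna [19]. A secret determines which of them is useful. The secret is shared among the items so that $n$ items enforce it, while slightly fewer reveal nothing about it.

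We use the graphs of Fischer et al. [15]. There is an absolute $c>0$ such that, for infinitely many $m$, some graph on $m$ vertices is the edge-disjoint union of $g=m^{\Omega(1/\log\log m)}$ induced matchings $M_1,\dots,M_g$, each of size at least $cm$. By adding isolated vertices we may assume that $3$ divides $m$.

We also need a sparse code, constructed in Appendix A. Here $|\cdot|$ is the Hamming weight.

**Lemma 11.** *Let $1/\eta$ be a positive integer. There is $\alpha>0$ such that for all large $m$ divisible by $3$, with $L=32m/\eta$, there are matrices $P,Q\in\mathbb F_2^{L\times m}$ with the following properties.*

1. *Any set of at most $\alpha L$ rows of $P$ is linearly independent.*
2. *$|Pa+Qu|\ge8m$ for all $a,u\in\mathbb F_2^m$ with $|u|\ge\eta m$.*
3. *Each coordinate of $Pa+Qu$ depends on three or four variables, and $O_\eta(m)$ pairs of coordinates share a variable.*

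*Proof of Theorem 1.* We may assume that $\beta$ is rational. Let $\gamma=(1-\beta)/2$, and apply Lemma 11 with a fixed $\eta\le c\gamma/24$. Hidden constants may depend on $\beta$. For each $m$ we take $n$ large, with $\beta n$ and $\gamma n$ integers, and $o(1)$ refers to $n\to\infty$.

**The secret.** Choose $s\in[g]$ and $a\in\mathbb F_2^m$ independently and uniformly. Let $u$ be the indicator vector of the vertices of $M_s$, and let $y=Pa+Qu$.

We share each bit $y_j$ by Shamir's scheme [26]. Fix $p$ with $1-e^{-(1-\gamma)}<p<1-e^{-1}$. Take a large constant $b$, put $h=\lceil pb\rceil$, and fix a prime field with more than $b$ elements. Let $f_j$ be an independent uniformly random polynomial of degree less than $h$ with $f_j(0)=y_j$. Any $h-1$ of the values $f_j(1),\dots,f_j(b)$ are uniform, and any $h$ of them determine $f_j$.

**The sets.** There are $m$ *vertex nodes* and $L$ *check nodes*. A *label* of the vertex node $v$ is a value for the variable $u_v$. A label of the check node $j$ consists of values for the variables of $y_j$, and a polynomial $f$ of degree less than $h$ whose constant term is the resulting bit.

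Two distinct labels *conflict* if they belong to the same node or disagree on a variable. The resources are the conflicting pairs, the vertices of the graph, and the triples $(j,t,z)$ with $j\in[L]$, $t\in[b]$ and $z$ in the field. There are three kinds of sets, all of value $1$.

* The *edges* of the graph.
* The *shares* $\{(j,t,f_j(t))\}$.
* One *label set* for each label, containing all its conflicts. For a check node $j$, it also contains all $(j,t,z)$ with $z\ne f(t)$. For a vertex node $v$ with label $0$, it also contains $v$.

Only the shares depend on the secret. By property 3, the label sets have total size $O(m)$.

To obtain sets of size at most three, replace each label set $\{v_1,\dots,v_d\}$ by a chain of $2d-1$ sets. Consecutive sets of the chain share a new resource, and the $(2i-1)$th set also contains $v_i$. A packing uses at most $d-1$ sets of the chain unless it uses all $d$ odd ones, and the $d-1$ even ones are always available. So, for any collection of edges and shares, this replacement raises the optimum by the same fixed amount. We may therefore measure losses using label sets. Let $k=\Theta(m)$ be the final number of resources.

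**The distribution.** Every edge and every share has probability $1/n$. The remaining probability is spread evenly over the chain sets, so all of them appear in $C$ with probability $1-o(1)$.

The *early data* are the training items and the first $\gamma n$ real items, which makes $(1-\gamma)n$ items in all. Call a check node *exposed* if the early data contain at least $h$ of its shares. Call it *unread* if $C$ contains fewer than $h$ of its shares.

As $n\to\infty$, shares appear independently, with probability $1-e^{-(1-\gamma)}$ in the early data and $1-e^{-1}$ in $C$. For a large enough constant $b$, a node is therefore exposed with probability at most $\alpha\eta$, and unread with probability at most $\eta^2/32$. So the number $\kappa$ of unread nodes has $\mathbb E\kappa\le\eta m$. Also, more than $\alpha L$ nodes are exposed with probability at most $\eta$.

**Only $M_s$ is useful.** Let $O$ and $Y$ be the numbers of distinct shares and distinct edges of $M_s$ in $C$. Together with the true labels, these sets form a packing of size $L+m+O+Y$.

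We claim that a packing made of label sets and items of $C$, which uses $Y'$ edges of $M_s$, has size at most
$$L+m+O+Y'+\eta m+\kappa. \tag{5}$$
Suppose that it leaves $t$ nodes unlabeled. Its labels are consistent, so they extend to an assignment $(a',u')$.

First let $|u'+u|<\eta m$. Since $M_s$ is induced, every other edge of the packing has an endpoint $v$ with $u_v=0$. The node $v$ is unlabeled or has $u'_v=1$. So there are at most $t+\eta m$ such edges, and (5) follows.

Now let $|u'+u|\ge\eta m$. By property 2, $Pa'+Qu'$ differs from $y$ at $8m$ or more check nodes. At least $8m-t-\kappa$ of these are labeled and not unread. Each of them carries a polynomial other than $f_j$, and hence blocks a share that appears in $C$. The packing has at most $m/2$ edges, so its size is at most
$$(L+m-t)+O-(8m-t-\kappa)+m/2 .$$
This also gives (5).

**The early data hide $s$.** Condition on the whole sequence of items with the share values erased. This sequence is independent of $s$, $a$ and the polynomials.

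Suppose that at most $\alpha L$ nodes are exposed. By property 1, their bits $y_j$ are jointly uniform for every $s$. The early shares of all other nodes are independent and uniform. So the early data are independent of $s$.

Suppose the algorithm retains at most $\rho$ items in expectation on every distribution. Since the matchings are edge-disjoint, it retains in expectation at most $\rho/g+\eta m$ edges of $M_s$ from the first $\gamma n$ real items.

On the other hand, the expected number of edges of $M_s$ that occur among those items and never later is at least
$$cm\,(1-e^{-\gamma})\,e^{-(1-\gamma)}-o(1)\ge c\gamma m/4 .$$
Combining this with (5) gives
$$\mathbb E[\mathsf{OPT}(C)-\mathsf{OPT}(S)]\ge\frac{c\gamma m}4-\frac\rho g-3\eta m-o(1)\ge\frac{c\gamma m}8-\frac\rho g-o(1).$$
Choose the constant $\epsilon$ so that $\epsilon k\le c\gamma m/16$. A $(1-\epsilon)$-competitive algorithm then has $\rho=\Omega(mg)=k^{1+\Omega(1/\log\log k)}$. ∎

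### 6.2 Polynomial dependence on the accuracy is necessary

*Proof of Theorem 4.* There are $k$ unit-capacity resources. First, all subsets of size $\ell$ arrive as deterministic items. Then, for each resource $v$, an item arrives that is empty with probability $\eta=3\ell\epsilon$ and is $\{v\}$ otherwise. Let $F$ be the set of resources whose item is empty.

We have $\mathsf{OPT}(C)\ge k-|F|+\lfloor|F|/\ell\rfloor$, whose expectation is at least $(1-\eta)k+2\epsilon k$.

A solution has at most $k-|F|$ sets that are not contained in $F$. The retained $\ell$-sets are chosen independently of $F$. If the algorithm retains $\rho$ items in expectation, its expected value is therefore at most $(1-\eta)k+\rho\eta^\ell$. A loss of at most $\epsilon k$ forces $\rho\eta^\ell\ge\epsilon k$. ∎

## Appendix A: Deferred Proofs

**Proof of Lemma 8.** Results of this type go back to Frankl and Rödl [16]. We use the following theorem of Molloy and Reed [23]. Let an $h$-uniform hypergraph have maximum degree at most $\lambda\ge2$, and suppose that any two edges share at most one vertex. Then its edges can be partitioned into at most $\lambda+O_h(\lambda^{1-1/h}\log^4\lambda)$ matchings.

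Take an independent $\mathrm{Poisson}(\lambda x_e)$ number of copies of each option $e$. Delete a copy if it shares two resources with another copy, or if one of its resources lies in at least $(1+\epsilon)\lambda$ other copies.

Seen from a given copy, the other copies have the original Poisson distribution. By a union bound and Chebyshev's inequality, that copy is deleted with probability at most $r^2\lambda\tau+r/(\epsilon^2\lambda)$. Choose $\lambda$ to be a large $\mathrm{poly}(1/\epsilon)$, and put $\tau=\lambda^{-2}$. Then the deletion probability is at most $\epsilon$. So, for some outcome, the survivors have total value at least $(1-\epsilon)\lambda\,w\cdot x$.

Pad each survivor to size $r+1$ with new private vertices. The resulting hypergraph has maximum degree at most $(1+\epsilon)\lambda+1$, so it splits into at most $(1+2\epsilon)\lambda$ matchings. The best of them has value at least $(1-3\epsilon)\,w\cdot x$. Rescaling $\epsilon$ completes the proof. ∎

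**Proof of Proposition 9 for $N<K$.** The *type* of an option is its bundle together with its value rounded down to a multiple of $\epsilon/2$. There are at most $\Theta=(N+1)^r(2/\epsilon+1)=\mathrm{poly}(1/\epsilon)$ types. Put $h=\lceil\log_2(2\Theta/\epsilon)\rceil$. Retain $(i,c)$ if $c$ offers a type that is offered by fewer than $h$ training items of smaller index.

Fix a type, and condition on the unordered pair of items at each index. Call an index *relevant* if at least one of its two items offers the type. Independently across relevant indices, the real item offers it with probability at least $1/2$, and the same holds for the training item.

The type stops causing retentions after its $h$th appearance in the training set. So it causes at most $2h$ retentions in expectation.

The first real item that offers the type is rejected only if the real items at the first $h$ relevant indices all fail to offer it. This has probability at most $2^{-h}$.

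Hence, with probability at least $1-\epsilon/2$, every type offered in $C$ is offered by a retained item. In that case each option of an optimal packing can be replaced by a retained option of the same type. The replacements come from distinct items, because their bundles are disjoint. The expected value is thus at least $\mathbb E\,\mathsf{OPT}(C)-\epsilon N\ge\mathbb E\,w(M)-\epsilon N$, and at most $2h\Theta$ items are retained in expectation. ∎

**Proof of Lemma 11.** Gallager [17] proved that for every $d>3$ there is $\alpha>0$ with the following property. For all large $L$ divisible by $d$, some binary $(3L/d)\times L$ matrix has three ones in each column, $d$ ones in each row, and no nonzero kernel vector of weight at most $\alpha L$. Take $d=96/\eta$, and let $P$ be the transpose of this matrix. This gives property 1.

Choose the rows of $Q$ independently. Each is zero with probability $1/2$, and a uniformly random unit vector otherwise. Fix $a$ and $u$ with $|u|\ge\eta m$. The coordinates of $Pa+Qu$ are independent, and each equals $1$ with probability at least $\eta/2$. The expected weight is therefore at least $16m$. By the Chernoff bound, the weight is below $8m$ with probability at most $e^{-2m}$. A union bound over the $4^m$ choices of $(a,u)$ gives property 2 with probability tending to $1$.

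Each variable of $a$ occurs in $d$ coordinates. The expected number of pairs of coordinates that share a variable of $u$ is at most $L^2/m=O_\eta(m)$. By Markov's inequality, property 3 holds with probability at least $1/2$. So some choice of $Q$ has all the required properties. ∎
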